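# Discovery and Tracking of Causal Directions That Change over Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonstationary data, causal directions are often inferred from the principle that causal modules change independently. Nonparametric uses of the principle assume that the anticausal modules do not change independently, and that the directions stay fixed. We remove both assumptions for modules that evolve as independent continuous processes driven by Brownian noise. The modules may have any functional form with continuous log-densities on compact spaces, and they may share smooth time-dependent confounders of any strength. First, we prove that, almost surely, the reverse factorization fails to change independently whenever a change is transmitted along the edge. There is no exceptional family of models. Second, we deduce that if every edge transmits change, a single path determines the whole causal graph at almost every instant, even when directions flip with no change point in the distribution. Third, we find the time resolution of this inference. Given $N$ observations, one per time point, and modules of smoothness $r+1/2$, a reversal can be detected once it spans many more than $N^{(2r+1)/(2r+2)}$ observations, and this order cannot be improved.

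## 1 Introduction

Many systems do not keep one causal model while they are being observed. The influence between two brain regions varies with the task, and a market that leads another in one period may follow it in the next. Zhang et al. [1] proposed to use such nonstationarity as a source of information. The distribution of a cause and the conditional distribution of its effect are separate modules, so they should change independently. This principle became the basis of the CD-NOD method [2].

Three matters were left open in [1]. Dependence between the anticausal modules was assumed, not proved. Tolerance of time-dependent confounders was conjectured, and only for weak ones. Finally, the authors asked for a general way to detect changes in the causal directions themselves. We study the following questions.

- Does independent change determine the causal direction, with no assumption on functional form and in the presence of strong confounders?
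- Does it do so locally in time, so that the direction may flip?
- How long must a reversal last to be detectable?

Our approach is to apply the principle to infinitesimal changes. The local fluctuations of the joint distribution define a covariance operator, which commutes with conditioning on the causes. The main result is that it almost surely fails to commute with conditioning on an effect, unless no change passes along the edge. Here "almost surely" refers only to the noise that drives the changes. The statement holds for every model satisfying our assumptions, not just for generic ones.

Section 2 sets up the problem and discusses earlier work. Section 3 shows how to recover the graph at one instant. The argument rests on a two-variable theorem, which is proved in Section 4. Section 5 gives an estimator and a matching lower bound. Section 6 uses examples to show what the assumptions are needed for.

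## 2 Problem Definition and Related Work

### 2.1 Causal Discovery with Fixed Directions

A single distribution determines a faithful directed acyclic graph (DAG) up to Markov equivalence [3]. Restricted functional models can determine the remaining directions [4, 5]. Distribution shift also helps when something is known to be invariant. This may be a particular module [6, 7, 8], most modules in each shift [9], or the structural functions of an invertible model [10].

When all modules change, what remains is the independence of their changes [1, 2]. The exchangeable version of this idea [11, 12] obtains identifiability from a faithfulness assumption on the joint law of several observations. That assumption includes dependence in the reverse factorization, and it can fail. If each domain draws a contingency table from a Dirichlet law, then marginal and conditional are independent in both directions [13, 14].

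The closest identifiability theorem is that of Huang et al. [15]. They treat linear models with autoregressive coefficients and fixed noise distributions, using a long record. They require the union of the graphs over time to be acyclic, which excludes reversals.

### 2.2 With Changing Directions

Let $V=(V_1,\dots,V_n)$, and divide $[0,1]$ into finitely many unknown intervals, called regimes. In each regime the distribution $P_t$ of $V$ factorizes according to a DAG $G$:

$$p_t(v)=\prod_{i=1}^n k_i\big(v_i\mid pa^i;\theta_i(t)\big).\tag{1}$$

The graphs of different regimes are unrelated. Given the path $(P_t)$, we observe one independent draw from each of $P_{1/N},P_{2/N},\dots,P_1$. The goal is to find the graph in force at each time.

Every bivariate distribution factorizes in both directions, so $P_t$ can be continuous across a reversal and keep all its conditional independences. Methods that estimate a graph in each window or regime [16, 17, 18] therefore need an additional source of asymmetry to orient such an edge.

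In [1], time is a uniform random variable and the $\theta_i$ are independent functions of it. Two nonconstant $C^1$ functions of time cannot be independent in this sense, since the curve they trace would have to fill a rectangle (see [19]). We instead take the $\theta_i$ to be independent *processes*, as in [15]. Only one realization of them is available.

Several of our tools come from other areas. Step 1 of the proof of Theorem 2 is the spectral argument of second-order source separation [20], and the rest of that proof handles the coinciding eigenvalues that such arguments usually exclude. Lemma 1 is related to the energy image density property [21]. The use of iterated derivatives along analytic vector fields goes back to Nagano [22]. The estimator adapts pre-averaging [23], and the scale $\sqrt N$ for $r=0$ is familiar from volatility estimation under measurement noise [24].

## 3 Recovering the Causal Structure at a Single Instant

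### 3.1 Assumptions

Fix an integer $r\ge0$ and a regime $[\tau,\tau']$. We condition throughout on the history up to $\tau$ and on the whole path of any unobserved time-dependent confounders. Given these, we assume the following.

**A1 (modules).** Each $V_i$ takes values in a compact metric space with a reference probability measure of full support, and $k_i$ is a density with respect to that measure. The parameter $\theta_i$ lies in a separable Hilbert space $\Theta_i$. The map $\theta_i\mapsto\log k_i(\cdot\mid\cdot\,;\theta_i)$ is $C^{r+2}$ into the continuous functions with the supremum norm.

**A2 (continuous change).** The path of $\theta_i$ is $C^r$, and

$$\theta_i^{(r)}(t)=b_i(t)+\sum_{a\ge1}\int_\tau^t\sigma_{i,a}\,dW_{i,a}.\tag{2}$$

The $W_{i,a}$ are independent Brownian motions in a filtration to which $\theta_i$, $b_i$ and $\sigma_i=(\sigma_{i,a})_a$ are adapted. The trend $b_i$ has Hölder paths of some exponent greater than $1/2$. The volatility $\sigma_i$ has continuous paths in the norm given by $\|\sigma_i\|^2=\sum_a\|\sigma_{i,a}\|^2$.

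**A3 (independent change).** The filtrations of the $n$ modules are independent.

The variables may be discrete, continuous or mixed. A module may change in one direction, in infinitely many, or not at all. The families $k_i$ and the laws of the $\theta_i$ are unknown, and the $\theta_i$ need not be stationary or Markov.

Confounders may enter every trend and every volatility with any strength. A smooth confounder may also act on the modules directly, as a coordinate of each $\theta_i$ with zero volatility. This is the weak causal sufficiency of [1], with the requirement that the shared changes be smoother than the modules' own.

### 3.2 The Change Operator

Fix $t$. Expectations $E$ and inner products of functions of $V$ refer to $P_t$, while $\mathbb P$ refers to the randomness of the path and the data. Write $\Pi_S=E[\,\cdot\mid V_S]$. The *scores* of module $i$ are

$$s_{i,a}=D\log k_i(\theta_i(t))[\sigma_{i,a}(t)],\qquad a\ge1.$$

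They are continuous functions of $(V_i,PA^i)$, with $E[s_{i,a}\mid PA^i]=0$ and $\sum_a\|s_{i,a}\|_\infty^2<\infty$. The *change operator* on $L^2(P_t)$ is

$$Q=\sum_iQ_i,\qquad Q_if=\sum_a\langle s_{i,a},f\rangle\,s_{i,a}.\tag{3}$$

It is positive and compact. It is also determined by the path of $P$ near $t$, without knowledge of the graph. Indeed, for bounded $f$, the $r$th derivative of $\int f\,dP_t$ has quadratic variation $\langle f,Qf\rangle\,dt$, by the expansion (13) below.

Call a set $S$ *autonomous* if $Q\Pi_S=\Pi_SQ$, or equivalently $\Pi_SQ(I-\Pi_S)=0$. If $s$ is a score of $P(V)$, then $\Pi_Ss$ is the corresponding score of $P(V_S)$, and $s-\Pi_Ss$ is that of $P(V\mid V_S)$. So autonomy says that the instantaneous changes of these two factors are uncorrelated. We need two facts.

1. Every ancestral set $A$, meaning one that contains the parents of its members, is autonomous. This holds because $\Pi_As_{i,a}$ equals $s_{i,a}$ for $i\in A$ and zero otherwise.
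2. The intersection of two autonomous sets is autonomous. Autonomy of $S$ means that $Q$ preserves $L^2(V_S)$, and positivity of the density gives $L^2(V_S)\cap L^2(V_{S'})=L^2(V_{S\cap S'})$.

If nothing changes, then $Q=0$ and no direction can be found, so some change has to pass along an edge. In a two-variable model $X\to Y$, call the edge *active* if some score $s$ satisfies

$$\Pi_Y\Pi_Xs\ne0\quad\text{or}\quad\Pi_X\Pi_Ys\ne0.\tag{4}$$

The first alternative says that a change of $P(X)$, with $P(Y\mid X)$ held fixed, moves $P(Y)$. The second is its mirror image. In a DAG, call $j\to i$ active if it is active in the two-variable model $k_j(x\mid z)\,k_i(y\mid x,z)$ for at least one fixed value $z$ of the other variables.

This condition involves only two modules, so cancellations between paths do not affect it. For two dependent binary variables, it holds as soon as either marginal has a nonzero score. If the scores of the cause span a dense subspace of the centred functions, it holds whenever the effect depends on the cause.

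### 3.3 Finding Sinks and Recovering the Graph

For $j\in A$, define

$$\Delta(j,A)=\Big\|\sum_s\Pi_{A\setminus j}s\otimes(\Pi_A-\Pi_{A\setminus j})s\Big\|_{L^2(P_t\otimes P_t)},\tag{5}$$

where the sum runs over all scores. This is the Hilbert–Schmidt norm of $\Pi_{A\setminus j}Q(\Pi_A-\Pi_{A\setminus j})$. When $A$ is ancestral, it vanishes exactly when $A\setminus j$ is autonomous.

**Algorithm 1** (recovery of the instantaneous graph, with threshold $\eta\ge0$).

1. Set $A=\{1,\dots,n\}$.
2. (*Sink.*) Choose $j\in A$ that minimizes $\Delta(j,A)$.
3. (*Parents.*) For each $i\in A\setminus j$, draw $i\to j$ if the conditional mutual information of $V_i$ and $V_j$ given $V_{A\setminus\{i,j\}}$ exceeds $\eta$.
4. Remove $j$ from $A$, and return to Step 2 unless $A$ is empty.

The algorithm evaluates $O(n^2)$ quantities. Its correctness is the content of our main theorem.

**Theorem 1.** *Assume A1–A3 and fix $t\in(\tau,\tau']$. The following statements hold with probability one.*

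*(a) If $S$ is autonomous, then $\Pi_Ss_{j,a}=0$ for all $j\notin S$ and all $a$. That is, no module outside $S$ moves $P(V_S)$.*

*(b) Suppose that every edge of $G$ is active at $t$. Then for every ancestral $A$ and $j\in A$, we have $\Delta(j,A)=0$ if and only if $j$ has no child in $A$. Moreover, Algorithm 1 with $\eta=0$ returns $G$.*

By Fubini's theorem, on almost every path these statements hold at almost every time in every regime. So one fixed functional of the path recovers the time-varying graph wherever its edges are active, and the regimes need not be known.

*Proof.* Theorem 2 below treats a two-variable model $X\to Y$. It states that, almost surely, if $\{Y\}$ is autonomous, then $\Pi_Y$ annihilates the scores of the cause and the edge is not active. We reduce both parts to this statement.

Let $B$ be ancestral, let $i\in B$ have no child in $B$, and let $Z$ be a proper subset of $B\setminus i$. Put $X=V_{B\setminus(Z\cup i)}$ and $Y=V_i$. For each $z$, the law of $(X,Y)$ given $V_Z=z$ is a two-variable model satisfying A1–A3. Its cause has parameter $(\theta_j)_{j\in B\setminus i}$ and its effect has parameter $\theta_i$. Its scores are the functions $(\Pi_B-\Pi_Z)s$ evaluated at $z$. We discard the null sets of Theorem 2 for all choices of $(B,i,Z)$ and for a countable dense set of values $z$.

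Suppose that $Z\cup i$ is autonomous. Then

$$(\Pi_{Z\cup i}-\Pi_Z)\,Q\,(\Pi_B-\Pi_{Z\cup i})=0.$$

The kernel of this operator is a uniformly convergent sum of continuous functions, so it vanishes everywhere. Evaluating it with $V_Z=z$ in both arguments shows that $\{Y\}$ is autonomous in the conditional model. By Theorem 2 and continuity in $z$, the edge is inactive in every conditional model, and

$$\Pi_{Z\cup i}\,s_{j,a}=\Pi_Z\,s_{j,a}\qquad\text{for all }j\in B\setminus i.\tag{6}$$

For (a), number the variables in a topological order and put $S_i=S\cap\{1,\dots,i\}$. Each $S_i$ is autonomous by the two facts above. Fix $j\notin S$. For $i>j$ we have $\Pi_{S_i}s_{j,a}=\Pi_{S_{i-1}}s_{j,a}$. This is trivial if $i\notin S$, and otherwise it is (6) with $B=\{1,\dots,i\}$ and $Z=S_{i-1}$. Hence $\Pi_Ss_{j,a}=\Pi_{S_{j-1}}s_{j,a}=0$.

For (b), if $j$ has no child in $A$, then $A\setminus j$ is ancestral and $\Delta(j,A)=0$. Conversely, suppose that $\Delta(j,A)=0$ and that $j$ has a child in $A$. Let $i$ be the first such child in the topological order. Let $B$ consist of $i$ and its ancestors, and let $Z=B\setminus\{i,j\}$. Then $Z\cup i=B\cap(A\setminus j)$ is autonomous. Since $i$ is the only child of $j$ in $B$, the set $Z$ is ancestral, and the conditional model at $z$ is exactly $k_j(x\mid z)\,k_i(y\mid x,z)$. So $j\to i$ is not active, which is a contradiction.

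Step 2 of the algorithm therefore always selects a sink, and $A$ stays ancestral. For a sink $j$, the law of $V_j$ given $V_{A\setminus j}$ is $k_j$, so Step 3 selects the variables on which $k_j$ depends. These are all its parents, because (4) fails for independent variables. ∎

## 4 An Advantage of Continuous Time in Determining Causal Direction

We now consider $X\to Y$ with modules $p(x;\theta_1)$ and $k(y\mid x;\theta_2)$. Integrals are taken against the reference measures. The operator $Q$ commutes with $\Pi_X$, and $Q_1=Q\Pi_X$.

**Theorem 2.** *Assume A1–A3 and fix $t\in(\tau,\tau']$. With probability one, if $Q\Pi_Y=\Pi_YQ$, then $\Pi_Ys_{1,a}=0$ for all $a$ and the edge is not active.*

The idea is as follows. Commutation forces the two modules to share an eigenvalue. By independence, this coincidence must survive as each module moves, which yields exact identities for $k$. The identities then persist along a deformation of $k$ that bounded log-densities cannot sustain.

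### 4.1 A Changing Parameter Avoids Flat Sets

The first lemma lets us differentiate an identity that is only known on a set of positive probability. It does not require the parameter to have a density.

**Lemma 1.** *Let a process in $\Theta$ satisfy A2, let $t>\tau$, and let $\nu$ be the law of $(\theta(t),\sigma(t))$. For any set $H$, the following holds at $\nu$-almost every $(\theta,\sigma)\in H$. If $e\in\Theta$ satisfies*

$$\langle e,\theta'-\theta\rangle=o(\|\theta'-\theta\|)\quad\text{as }(\theta',\sigma')\to(\theta,\sigma)\text{ within }H,$$

*then $\langle e,\sigma_a\rangle=0$ for all $a$.*

*Proof.* Write $\|\sigma^*e\|^2=\sum_a\langle e,\sigma_a\rangle^2$. Call a closed set $D\subset\Theta$ *$(e,\varepsilon)$-flat* if $|\langle e,\theta'-\theta\rangle|\le\varepsilon\|\theta'-\theta\|$ for all $\theta,\theta'\in D$. We first show that for such a set the event

$$\Omega=\{\theta(t)\in D,\ \|\sigma(t)^*e\|>10\varepsilon\|\sigma(t)\|\}$$

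is null. Put $q_h=\mathbb P(\Omega\mid\mathcal F_{t-h})$, where $(\mathcal F_t)$ is the filtration in A2. The paths are continuous, so martingale convergence gives $q_h\to1_\Omega$ along a sequence $h\downarrow0$.

Take two copies of the process that are conditionally independent given $\mathcal F_{t-h}$. Their Taylor polynomials of degree $r$ at $t-h$ agree. By (2), the difference of their values at $t$ is

$$c\,h^{r+1/2}\big(\zeta+o_{\mathbb P}(1)\big).$$

Here $c>0$ depends only on $r$, and $\zeta$ is conditionally distributed as $\sum_a\xi_a\sigma_a(t-h)$, with independent standard normal $\xi_a$. If both copies lie in $\Omega$, then flatness gives $|\langle e,\zeta\rangle|\le\varepsilon\|\zeta\|+o_{\mathbb P}(1)$.

On $\Omega$, the strict inequality in its definition also holds at $t-h$ for small $h$. When it does, each of the events

$$\|\zeta\|>2\|\sigma(t-h)\|\qquad\text{and}\qquad|\langle e,\zeta\rangle|\le3\varepsilon\|\sigma(t-h)\|$$

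has conditional probability at most $1/4$. Hence $q_h^2\le1/2+o_{\mathbb P}(1)$ on $\Omega$. Since $q_h\to1$ there, $\mathbb P(\Omega)=0$.

Now suppose that the conclusion fails at $(\theta,\sigma)\in H$ for a vector $e_0$. Choose a small rational $\varepsilon>0$, and a vector $e$ from a fixed countable dense set, with $\|e-e_0\|<\varepsilon/2$ and $\|\sigma^*e\|>10\varepsilon\|\sigma\|$. There is a neighbourhood $O$ of $(\theta,\sigma)$ from a fixed countable base such that

$$|\langle e,\theta'-\theta\rangle|\le\varepsilon\|\theta'-\theta\|\quad\text{for all }(\theta',\sigma')\in H\cap O.$$

For given $(e,\varepsilon,O)$, consider all points of $H\cap O$ with this last property. The closure of the set of their first coordinates is $(e,\varepsilon)$-flat. So countably many null sets cover all failures. ∎

### 4.2 Proof of Theorem 2

Let $\alpha=(\theta_1(t),\sigma_1(t))$ and $\beta=(\theta_2(t),\sigma_2(t))$. They are independent, with laws $\nu_1$ and $\nu_2$. The restriction of $Q_1$ to functions of $X$ depends only on $\alpha$, and the scores $s_{2,a}$ depend only on $\beta$.

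It suffices to show that commutation almost surely implies $\Pi_YQ_1=0$. In that case $\Pi_Y\Pi_XQ=0$, and taking adjoints gives $\Pi_X\Pi_YQ=0$. An operator $T$ with $TQ=0$ annihilates every score, since $TQT^*=\sum_sTs\otimes Ts$. Both conclusions of the theorem follow.

Suppose instead that $Q\Pi_Y=\Pi_YQ$ and $\Pi_YQ_1\ne0$ with positive probability. Because $Q_1$ is compact and there are countably many rational intervals, there is a compact interval in $(0,\infty)$ for which the following conditions define a set $\mathcal B$ of pairs $(\alpha,\beta)$ of positive probability:

- $Q\Pi_Y=\Pi_YQ$;
- the interval contains exactly one eigenvalue $\lambda(\alpha)$ of $Q_1$, possibly multiple, and it lies in the interior;
- the corresponding eigenspace $U(\alpha)$ is not annihilated by $\Pi_Y$.

The space $U=U(\alpha)$ is finite-dimensional and consists of centred continuous functions of $x$. Let $\Pi_U$ be the orthogonal projection onto it. As an operator on $L^2$ of the reference measure of $X$, $Q_1$ is norm-continuous in $\alpha$. By the contour integral formula for spectral projections, $\Pi_U$ is continuous on the set of $\alpha$ satisfying the second condition. In particular, the sets to which we apply Fubini's theorem below are Borel.

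For $u\in U$ we always write

$$g=\Pi_Yu,\qquad w=\Pi_Xg,$$

and subscripts, primes and tildes on $u$ carry over to $g$ and $w$.

**Step 1: the modules share an eigenvalue.** On $\mathcal B$, the operator $Q$ commutes with both projections, so $Qg=\lambda g$ and $Qw=\lambda w$. Therefore

$$w\in U,\qquad\lambda(g-w)=\sum_a\langle s_{2,a},g-w\rangle\,s_{2,a}.\tag{7}$$

If $g\ne0$, then $w\ne0$, because $\langle u,w\rangle=\|g\|^2$. In that case also $E\operatorname{Var}(g\mid X)>0$, because $g$ is nonconstant and $k$ is positive.

**Step 2: two causes and one mechanism.** Let $(\alpha,\beta)$ and $(\alpha',\beta)$ lie in $\mathcal B$, with joint laws $P=pk$ and $P'=p'k$ and eigenvalues $\lambda$ and $\lambda'$. Take $u\in U(\alpha)$ and $u'\in U(\alpha')$, and put $v=g-w$ and $v'=g'-w'$. The two models have the same scores $s_{2,a}$, so (7) gives

$$\lambda\langle v,v'\rangle_{P'}=\sum_a\langle s_{2,a},v\rangle_P\,\langle s_{2,a},v'\rangle_{P'}=\lambda'\langle v,v'\rangle_P.$$

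Equivalently,

$$\lambda\int p'(x)\operatorname{Cov}_k(g,g'\mid x)=\lambda'\int p(x)\operatorname{Cov}_k(g,g'\mid x).\tag{8}$$

The volatility of the second module no longer appears.

**Step 3: differentiating in the cause.** Fix $\beta$ and $\tilde\beta$, and let $H$ be the set of $\alpha$ for which both $(\alpha,\beta)$ and $(\alpha,\tilde\beta)$ lie in $\mathcal B$. For $\alpha\in H$ and $u_1,u_2,\tilde u_1,\tilde u_2\in U(\alpha)$, put

$$\gamma(x)=\operatorname{Cov}_k(g_1,g_2\mid x),\qquad\tilde\gamma(x)=\operatorname{Cov}_{\tilde k}(\tilde g_1,\tilde g_2\mid x),$$

where the $\tilde g_i$ are computed under $p\tilde k$. Define the linear functional

$$\Lambda(\phi)=\int\phi\gamma\int p\tilde\gamma-\int\phi\tilde\gamma\int p\gamma.$$

Let $\alpha'\to\alpha$ within $H$. By continuity of the spectral projection, we can choose $u_2',\tilde u_2'\in U(\alpha')$ converging in $L^2$ to $u_2,\tilde u_2$. Then $\gamma'=\operatorname{Cov}_k(g_1,g_2'\mid x)$ converges uniformly to $\gamma$, and likewise $\tilde\gamma'\to\tilde\gamma$. Applying (8) with $\beta$ and with $\tilde\beta$, and eliminating $\lambda'/\lambda$, we get

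$$\int(p'-p)\gamma'\int p\tilde\gamma'-\int(p'-p)\tilde\gamma'\int p\gamma'=0.$$

Hence $\Lambda(p'-p)=o(\|p'-p\|_\infty)$, and so

$$\Lambda\big(p\,D\log p(\theta_1)[\theta_1'-\theta_1]\big)=o(\|\theta_1'-\theta_1\|).$$

By Lemma 1, for almost every $\alpha\in H$ we have $\Lambda(p\,s_{1,a})=0$ for all $a$ and all choices of the four functions. Every $u\in U$ lies in the closed span of the $s_{1,a}$, so

$$E[u\gamma]\,E[\tilde\gamma]=E[u\tilde\gamma]\,E[\gamma]\qquad\text{for all }u\in U.\tag{9}$$

By Fubini's theorem, we can now fix an $\alpha$ whose section $\mathcal B_\alpha$ has positive $\nu_2$-measure, and a $\tilde\beta\in\mathcal B_\alpha$, such that (9) holds for almost every $\beta\in\mathcal B_\alpha$. From here on, $p$ and $U$ are fixed. Choose $\tilde u_1=\tilde u_2$ with $\tilde g_1\ne0$, and put $\ell=\Pi_U\tilde\gamma/E[\tilde\gamma]\in U$. For almost every $\beta\in\mathcal B_\alpha$, the mechanism $k$ then satisfies

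$$w_1\in U,\qquad\Pi_U\operatorname{Cov}(g_1,g_2\mid X)=E[\operatorname{Cov}(g_1,g_2\mid X)]\,\ell\qquad(u_1,u_2\in U).\tag{10}$$

The vector $\ell$ does not depend on $k$.

**Step 4: differentiating in the mechanism.** For any continuous $f(x,y)$, let $k_f=e^f/\int e^f\,dy$, and compute $g$ and $w$ under $pk_f$. They are real-analytic functions of $f$ in the supremum norm, since they are built from exponentials, products, reciprocals and bounded linear maps. Take a basis of $U$ and a countable dense set of points $x$. Then (10) becomes a countable family of scalar analytic equations $F(f)=0$.

For $u\in U$, define the analytic vector field $Z_u(f)=g-w$, which is linear in $u$. Let $\mathcal I$ be the smallest family that contains the functions $F$ above and is closed under $F\mapsto DF[Z_u]$ for $u$ in the basis. This family is countable.

We claim that each $F\in\mathcal I$ vanishes at $f=\log k$ for almost every $\beta\in\mathcal B_\alpha$. Suppose this holds for $F$. Apply Lemma 1 to the set $\{\beta:F(\log k(\theta_2))=0\}$, with $e$ the gradient in $\theta_2$. It gives $DF[s_{2,a}]=0$ for all $a$, almost everywhere on $\mathcal B_\alpha$. By (7), $Z_u$ is a uniformly convergent combination of the $s_{2,a}$ there, so $DF[Z_u]=0$ as well. The claim follows by induction.

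Choose $\beta\in\mathcal B_\alpha$ at which all members of $\mathcal I$ vanish, and put $f_0=\log k$. Choose $u_0\in U$ with $w_0\ne0$. Changing its sign if necessary, we may assume $\langle\ell,w_0\rangle\ge0$.

**Step 5: deforming the mechanism.** Consider the differential equation

$$\dot f=g-w,\qquad\dot u=\Pi_U\big[(u-w)(w-\langle\ell,w\rangle)\big],\tag{11}$$

in an auxiliary time $\kappa$, started at $(f_0,u_0)$. Its right side is analytic and everywhere defined, so it has an analytic solution on a maximal interval $[0,\kappa^*)$.

For $F\in\mathcal I$, every derivative of $F(f(\kappa))$ at zero is a linear combination of values of members of $\mathcal I$ at $f_0$, and therefore vanishes. By analyticity, (10) holds along the whole solution. Also $\int k_f(g-w)\,dy=0$, so $f$ stays normalized and $k_f=e^f$.

We show that

$$\dot w=E[\operatorname{Var}(g\mid X)]\,\ell.\tag{12}$$

Differentiating the two conditional expectations gives

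$$\dot g=\Pi_Y\dot u-\operatorname{Cov}(u,w\mid Y),\qquad\dot w=\Pi_X\dot g+\operatorname{Var}(g\mid X).$$

For any $u_1\in U$, the first formula yields

$$\langle u_1,\Pi_X\dot g\rangle=\langle g_1,\dot g\rangle=\langle w_1,\dot u\rangle-\langle w_1,uw\rangle+E[g_1gw].$$

We have $E\operatorname{Cov}(g_1,g\mid X)=\langle w_1,u-w\rangle$. Since $w\in U$, (10) gives

$$E[g_1gw]=\langle w,\operatorname{Cov}(g_1,g\mid X)\rangle+\langle w_1,w^2\rangle=\langle\ell,w\rangle\langle w_1,u-w\rangle+\langle w_1,w^2\rangle.$$

Therefore

$$\langle u_1,\Pi_X\dot g\rangle=\big\langle w_1,\ \dot u-(u-w)(w-\langle\ell,w\rangle)\big\rangle=0,$$

by (11) and because $w_1\in U$. As $\dot w\in U$, we obtain $\dot w=\Pi_U\operatorname{Var}(g\mid X)$, and (10) turns this into (12).

**Step 6: the contradiction.** By (12), $w(\kappa)=w_0+\psi(\kappa)\ell$ with $\psi\ge0$. Put $\Phi=\int_0^\kappa w$. Since $\langle\ell,w_0\rangle\ge0$,

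$$\|\Phi\|^2\ge\kappa^2\|w_0\|^2+\Big(\int_0^\kappa\psi\Big)^2\|\ell\|^2.$$

On the other hand, $f=f_0+\int_0^\kappa g-\Phi$ is normalized, so

$$e^{\Phi(x)}=\int e^{f_0(x,y)}\exp\Big(\int_0^\kappa g(y)\Big)\,dy.$$

Thus $|\Phi(x)-\Phi(x')|\le2\|f_0\|_\infty$ for all $x,x'$. As $\Phi$ is centred, $\|\Phi\|\le2\|f_0\|_\infty$.

Together, the two bounds show that $\kappa^*<\infty$ and $\int_0^{\kappa^*}\|w\|<\infty$. All norms on $U$ are equivalent and $\|w\|\le\|u\|$, so (11) gives $\|\dot u\|\le C\|u\|\|w\|$. By Gronwall's inequality $u$ is bounded, and hence so are $\dot u$ and $\dot f$. The solution therefore has a limit at $\kappa^*$ and extends beyond it. This contradicts maximality. ∎

## 5 Tracking Direction Changes from Data

We now return to the sample, which has one observation per time point, and we take $r$ to be known. Put

$$m=\big\lceil N^{(2r+1)/(2r+2)}\big\rceil,\qquad h=m/N,$$

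so that $mh^{2r+1}\to1$. Over a block of $m$ observations, the unpredictable part of the change has size $h^{r+1/2}$, which matches the sampling error $m^{-1/2}$.

### 5.1 Using Differences of Block Frequencies

**Algorithm 2** (estimation on a window of $L$ observations).

1. Partition the range of each variable, up to a null set, into finitely many cells of positive measure and diameter at most $\delta$. Let $\hat\pi$ be the vector of joint cell frequencies in the window.
2. Divide the window into $J=\lfloor L/((r+2)m)\rfloor$ groups, each made of $r+2$ consecutive blocks of $m$ observations. Let $\hat\pi_{l,a}$ be the cell frequencies in block $a$ of group $l$, and put
$$D_l=\sqrt m\sum_{a=0}^{r+1}(-1)^{r+1-a}\binom{r+1}{a}\hat\pi_{l,a}.$$
3. Run Algorithm 1 with the distribution $\hat\pi$ and the scores $\hat s_l=J^{-1/2}D_l/\hat\pi$, where the division is cellwise. Call the output $\hat G$. If a cell is empty, output any graph.

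Sampling noise contributes as much to $D_l$ as the changes do. No correction is needed, however, because the noise adds a multiple of the identity to the change operator, and the identity commutes with every projection.

Let $\mathcal E_t$ be the event that, at time $t$, the equivalence in Theorem 1(b) holds and every module depends on each of its parents. For $t>\tau$, Theorem 1 shows that $\mathcal E_t$ occurs almost surely when all edges are active.

**Theorem 3.** *Assume A1–A3. Take windows inside $(\tau,\tau')$ that shrink to a point $t\in[\tau,\tau']$ and satisfy $L/m\to\infty$. Then*

$$\lim_{\eta\downarrow0}\ \limsup_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \mathbb P\big(\mathcal E_t,\ \hat G\ne G\big)=0.$$

Thus $\delta$ and $\eta$ may be sent to zero slowly with $N$, and finite variables need no discretization. If all edges are active at almost all times, then for a sliding window Fatou's lemma shows that the expected fraction of time with a wrong graph tends to zero in the same sense.

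*Proof.* Fix $\delta$. The vector of cell probabilities is $\pi(x)=R(\theta(x))$ at time $x$, where $\theta$ stacks all the parameters and $R$ is $C^{r+2}$. Let $M$ be the stacked martingale part of (2), and put

$$\Gamma=\sum_{i,a}DR[\sigma_{i,a}]\,DR[\sigma_{i,a}]^\top.$$

The entry of $DR[\sigma_{i,a}]$ at a cell is the integral of $s_{i,a}$ over that cell. Write $D_l=\bar D_l+\epsilon_l$, where $\bar D_l$ is the mean of $D_l$ given the path.

We begin with $\bar D_l$. Let $t_l$ be the start of group $l$. Uniformly in $l$ and in times $x,x'$ within that group, almost surely,

$$\pi^{(r)}(x')-\pi^{(r)}(x)=DR(\theta(t_l))[M(x')-M(x)]+o(\sqrt h).\tag{13}$$

For $r=0$ this follows from Taylor's formula, since $\theta$ is $1/3$-Hölder. For $r\ge1$, the function $\pi^{(r)}-DR(\theta)[\theta^{(r)}]$ and the coefficient $DR(\theta)$ are both $C^1$ in time. In each case the trends contribute only $o(\sqrt h)$.

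Now freeze $DR(\theta)$ and $\sigma$ at the left end $t_0$ of the window. The resulting error in the integrand of (13) tends to zero uniformly, almost surely. If we stop when this error first exceeds $\varepsilon$, the Itô isometry bounds its mean square contribution to an increment of length $h$ by $\varepsilon^2h$.

The $(r+1)$st difference of $\pi$ at $x$ with step $h$ equals

$$h^r\int_{[0,1]^r}\Big[\pi^{(r)}\big(x+h+h\textstyle\sum_jy_j\big)-\pi^{(r)}\big(x+h\sum_jy_j\big)\Big]\,dy.$$

The vector $\bar D_l$ is $\sqrt m$ times the average of this expression over the sampling times of the first block. It follows that $J^{-1}\sum_l|\bar D_l-\xi_l|^2\to0$ in probability, where the $\xi_l$ are, given the past at $t_0$, independent centred Gaussian vectors with covariance $(c_r+o(1))\Gamma(t_0)$. The constant $c_r>0$ is the mean of $(1-|T-T'|)_+$, for independent sums $T,T'$ of $r+1$ uniform variables on $[0,1]$. Since $J\to\infty$,

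$$J^{-1}\sum_l\bar D_l\bar D_l^\top\to c_r\Gamma(t)\quad\text{in probability}.$$

Given the path, the $\epsilon_l$ are independent and centred, with bounded fourth moments. Their covariances tend uniformly to $c_r'(\operatorname{diag}\pi-\pi\pi^\top)$, where $\pi=\pi(t)$ and $c_r'=\binom{2r+2}{r+1}$. Chebyshev's inequality, applied also to the cross terms, gives $\hat\pi\to\pi$ and

$$\sum_l\hat s_l\otimes\hat s_l\to c_rQ^\delta+c_r'(I-\Pi_\emptyset)$$

in probability. Here $Q^\delta$ is the operator (3) for the discretized variables, with scores $E[s\mid\text{cell}]$. The second term contributes nothing to (5), because $\Pi_{A\setminus j}(I-\Pi_\emptyset)(\Pi_A-\Pi_{A\setminus j})=0$. So the statistics used to select sinks converge to $c_r$ times the discretized versions of $\Delta(j,A)$.

Finally, let $\delta\to0$. The conditional mean of $s$ given the cells of $V_S$ converges to the continuous function $\Pi_Ss$, and it is bounded by $\|s\|_\infty$. By dominated convergence, the discretized versions of (5) tend to $\Delta(j,A)$. The conditional mutual informations also converge, since the densities are continuous and positive. There are finitely many of these quantities. On $\mathcal E_t$, their zero limits correspond exactly to sinks and to non-parents, which proves the theorem. ∎

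### 5.2 The Shortest Detectable Reversal

The order $m$ cannot be reduced, even for two binary variables with known dynamics and a known location of the reversal. Let $\vartheta\in\mathbb R^3$ be the logits of $P(X=1)$, $P(Y=1\mid X=0)$ and $P(Y=1\mid X=1)$. Let $\varphi$ be the same vector with $X$ and $Y$ exchanged. Consider two models.

- In $\mathcal M_0$, $X\to Y$ throughout, and $\vartheta^{(r)}$ is a standard Brownian motion, with zero initial conditions.
- In $\mathcal M_1$, the dynamics are the same except on $[\frac12,\frac12+\frac LN]$. There $Y\to X$, and $\varphi^{(r)}$ has standard Brownian increments. The pieces are joined so that the path is $C^r$.

**Theorem 4.** *The total variation distance between the laws of all $N$ observations under $\mathcal M_0$ and $\mathcal M_1$ is at most $C_r\sqrt{L/m}$. Hence, if $L/m\to0$, no test is asymptotically better than guessing. If $L/m\to\infty$, Algorithm 2 distinguishes the two models with error tending to zero.*

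*Proof.* Put $d=L/N$ and $t_1=\frac12+d$. For the bound we may assume $d\le h$. The maps between $\vartheta$ and $\varphi$ are compositions of linear maps and log-sum-exp functions, so their derivatives of every positive order are bounded.

Couple the paths $\vartheta_0$ and $\vartheta_1$ of the two models by using the same noise outside the reversal, and put $\rho=\vartheta_1-\vartheta_0$. Then $\rho$ and its first $r$ derivatives vanish up to time $\frac12$. By the chain rule and Gaussian moment bounds, $\rho^{(r)}$ has mean square at most $Cd$ during the reversal. After $t_1$, $\rho$ is a polynomial of degree at most $r$, determined by the past at $t_1$. Integrating, we get

$$\mathbb E|\rho^{(j)}(x)|^2\le C\,d\,h^{2(r-j)}\qquad(0\le j\le r,\ x\le t_1+h).\tag{14}$$

Take a smooth $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and define the intermediate path

$$\vartheta_2(x)=\vartheta_0(x)+\chi\big((x-t_1)/h\big)\,\rho(x).$$

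The difference $\vartheta_2-\vartheta_1$ is smooth, vanishes up to $t_1$, and is determined by the past at $t_1$. Its $(r+1)$st derivative is supported on $[t_1,t_1+h]$, where by (14) it has mean square at most $Cd/h^2$. By the Cameron–Martin formula, applied given that past, the Kullback–Leibler divergence between the laws of $\vartheta_2$ and $\vartheta_1$ is at most $Cd/h$. The same bound holds for the data they generate.

The paths $\vartheta_2$ and $\vartheta_0$ differ at no more than $2m+1$ sampling times. The divergence between single observations is at most a constant times the squared distance between the logits. By convexity and (14), the divergence between the two data laws is at most $Cm\,d\,h^{2r}\le C'd/h$. Since $d/h=L/m$, Pinsker's inequality and the triangle inequality give the bound.

For the last statement, apply Theorem 3 to a shrinking window that starts at $\frac12$, lies inside the reversal, and contains many more than $m$ observations. Under $\mathcal M_0$, the edge is almost surely active at $\frac12$, so $\mathcal E_{1/2}$ holds almost surely. This event depends only on $\vartheta(\frac12)$, which has a positive density, so it holds for Lebesgue-almost every value. Under $\mathcal M_1$, the vector $\varphi(\frac12)$ has a density, so by symmetry the corresponding event for the reversed regime holds almost surely too. ∎

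## 6 Illustrative Examples

### 6.1 A Toy Example

Let $X\to Y$ be binary. Let the three logits in $\vartheta$ be independent stationary Langevin diffusions, with $P(X=1)$ distributed as Beta$(2,2)$ and each $P(Y=1\mid X=x)$ uniform. At every time the joint table is Dirichlet$(1,1,1,1)$, so marginal and conditional are independent in both directions [14]. A criterion that treats time points as unordered domains, such as the population version of the one in [1], sees perfect symmetry in the long run. Theorem 1 nevertheless identifies the direction from an arbitrarily short piece of the path.

### 6.2 Without Independence

Let a whole contingency table follow a Wright–Fisher diffusion, whose local covariance is $\operatorname{diag}\pi-\pi\pi^\top$. Then $Q=I-\Pi_\emptyset$, and every set is autonomous. The modules have uncorrelated increments, but the volatility of $P(Y\mid X=x)$ is proportional to $P(X=x)^{-1/2}$. So A3 cannot be weakened to independence of the driving Brownian motions.

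### 6.3 Without Bounded Log-Densities

Let $X=\theta_1+E_1$ and $Y=X+\theta_2+E_2$, with independent standard normal noises and independent standard Brownian motions $\theta_1,\theta_2$. The scores are $E_1$ and $E_2$, so $Q$ is the projection onto centred linear functions. It commutes with $\Pi_Y$, although the edge is active.

Zeros can have the same effect. Let $P(X=1)=p$, $P(Y=1\mid X=1)=k$ and $P(Y=1\mid X=0)=0$. Let $p$ and $k$ be independent diffusions with local variances $p^2(1-p)$ and $k(1-k)$, run until either reaches the boundary. The reverse modules are parametrized by $pk$ and $\log\frac{1-p}{1-pk}$. Their covariation rate is

$$-kp^2+\frac{k^2p^2(1-p)+p^2k(1-k)}{1-pk}=0.$$

So neither compactness nor positivity can simply be dropped from A1.

## 7 Conclusion

For modules that change continuously, with bounded log-densities and confounders smoother than the modules' own noise, independent change identifies the direction of the edges that transmit it. We showed (1) that dependence in the reverse factorization follows from the model and need not be assumed, (2) that a single path determines a graph with active edges at almost every instant, so directions may flip, and (3) that $N^{(2r+1)/(2r+2)}$ observations is the order of the shortest detectable reversal. In this setting, these results answer the question on direction changes raised in [1]. They also give the tolerance of confounding conjectured there, at any strength, though for a local statistic different from the original one.

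Several questions remain. First, our theorems do not cover unbounded log-densities such as those of Gaussian noise, and the exceptions of Section 6.3 have not been classified. Second, we assumed that confounders are functions of time and that observations are independent given the path. Hidden variables redrawn at each observation, and lagged effects, require further arguments. Third, our guarantees are asymptotic for fixed $n$ and known $r$. Large systems will need an estimator that avoids joint cell counts and adapts to the smoothness.
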